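# Exact Single Vehicle Routing with a Predefined Customer Order and K Independent Products: The Exponent K Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

A vehicle of capacity $Q$ carries $K$ products in one compartment and serves customers with random discrete demands in a given order. Pandelis, Karamatsoukis and Kyriakidis solved this problem by dynamic programming over $O(Q^K)$ states per customer and showed that the optimal policy is of threshold type. We show that, for exact optimization with binary-encoded data, their algorithm cannot be substantially improved. Under the Strong Exponential Time Hypothesis (SETH), for every fixed $K$ and $\varepsilon>0$, neither the optimal cost nor a single optimal decision can be found in time $Q^{K-\varepsilon}$ times a polynomial in the input length. With two products, both questions are PSPACE-complete, and the critical numbers cannot be computed by polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. These results hold even if all demands are mutually independent and the customers lie on a straight road. The bounds for the optimal cost extend to the infinite-horizon problem, with average costs or with a discount factor given in the input.

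## 1. INTRODUCTION

In a vehicle routing problem with stochastic demands, the driver learns what a customer wants only on arrival. Even when the order of the customers is fixed, he must decide when to return to the depot and what to load there. These decisions are usually found by dynamic programming. Much of the literature seeks structural properties of the optimal policy, partly in order to shorten that computation.

We consider the model of Pandelis, Karamatsoukis and Kyriakidis [9], in which $K$ products share one compartment of capacity $Q$. They proved that a vehicle with stock $(z_1,\dots,z_K)$ should go directly from customer $j$ to customer $j+1$ if and only if $z_K$ is at least a critical number $s_j(z_1,\dots,z_{K-1})$. They gave the complexity of the dynamic program for $N$ customers as $O(NQ^K)$, and used the critical numbers to accelerate it. Their experiments nevertheless indicated a running time of degree $K$ in $Q$.

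There are two reasons to hope for more. First, the table of critical numbers has only $K-1$ dimensions. Second, the products may have independent demands, as in Examples 1 and 2 of [9]. In that case the probability that a load lasts through a stretch of customers is a product of $K$ one-dimensional probabilities, each computable in time essentially linear in $Q$.

We show that neither feature helps in the worst case. The following results concern exact optimization with binary-encoded data, and hold for independent products and customers on a line.

(i) Under SETH, the exponent $K$ cannot be lowered for any fixed $K$, even if only one decision is wanted (Theorem 1).

(ii) For two products the problem is PSPACE-complete. Moreover, for each $k$ there is a single instance of polynomial size whose critical numbers decide all quantified 3-CNF formulas with $k$ alternating quantifiers (Theorem 2).

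The difficulty is that independent products have no common randomness with which to encode a combinatorial object. In both proofs it is the restocking decisions that tie the products together.

The threshold structure was obtained for one product by Yang, Mathur and Ballou [14], for two by Tatarakis and Minis [13], and for separate compartments by Pandelis, Kyriakidis and Dimitrakos [10]. Zhao and Xiao [15] recently found tight approximation ratios of fixed-order policies, relative to fully adaptive ones, for one product. We know of no earlier tight running-time bound or PSPACE-hardness result for these models.

The closest hardness results concern other problems. Halman et al. [6] proved #P-hardness for single-item inventory control and for distribution functions of convolutions. PSPACE-hardness was proved by Dyer and Stougie [3] for multistage stochastic programs and by Haase and Kiefer [5] for Markov decision processes with a budget. In both, the decisions select later distributions, whereas our demands are exogenous. Braverman and Pasricha [2] proved PSPACE-hardness of pricing compound options on a general, efficiently simulated security. The consequence for precomputed policies in Theorem 2 is modeled on a result of Papadimitriou and Tsitsiklis [11] for partially observed processes.

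Theorem 1 starts from the Subset Sum bound of Abboud et al. [1], and splits one equation into $K$ equations as Jansen and Rohwedder [8] do for integer programs. If the products could be correlated, little more would be needed. The new part is the simulation with independent products.

Section 2 describes the finite-horizon problem and proves the bound on the exponent. Section 3 treats two products, and Section 4 the infinite horizon. Section 5 gives conclusions.

## 2. THE FINITE-HORIZON PROBLEM

We follow the notation of [9]. Node $0$ is the depot and nodes $1,\dots,N$ are the customers. The travel costs $c_{ij}$ are symmetric and satisfy the triangle inequality. Customer $j$ has a random demand vector $\xi^j\in\mathbb Z_+^K$ whose coordinate sum $|\xi^j|$ is at most $Q$. Different customers are independent.

The state $z$ is the stock after the first visit to a customer, with negative coordinates denoting shortages. Put $\zeta=\sum_i\min\{0,z_i\}$. If $\zeta=0$, the vehicle goes to the next customer either directly or through the depot. If $\zeta<0$, it first makes a round trip to the depot, on which it also refills its free space. For $j<N$ the minimum expected future cost is

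$$
f_j(z)=\begin{cases}\min\{H_j(z),A_j\}, & \zeta=0,\\ 2c_{j0}+\min\Big\{\min_{|\theta|=Q+\zeta}H_j(\theta),\,A_j\Big\}, & \zeta<0,\end{cases}\tag{1}
$$

where $\theta$ ranges over $\mathbb Z_+^K$ and

$$
H_j(z)=c_{j,j+1}+Ef_{j+1}(z-\xi^{j+1}),\qquad
A_j=c_{j0}+c_{0,j+1}+\min_{|\theta|=Q}Ef_{j+1}(\theta-\xi^{j+1}).\tag{2}
$$

At the two ends of the route,

$$
f_N(z)=c_{N0}+2c_{N0}\mathbf 1(\zeta<0),\qquad f_0=c_{01}+\min_{|\theta|=Q}Ef_1(\theta-\xi^1).\tag{3}
$$

Throughout, $K$ is fixed. An input lists $Q$, the costs, and the possible demand vectors of each customer with their probabilities. All numbers are rational and written in binary, and $L$ denotes the input length. We study two questions.

- **COST:** given an instance and a number $v$, is $f_0\le v$?
- **ACTION:** given an instance, a customer $j<N$ and a state $z\ge0$, is $H_j(z)\le A_j$? Equivalently, is $z_K\ge s_j(z_1,\dots,z_{K-1})$?

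Let $\Delta$ be the product of all denominators in the instance. Every value in (1)–(3) is a multiple of $1/\Delta$ and has polynomially many bits. Hence dynamic programming answers both questions in time $Q^KL^{O(1)}$. Evaluating (1)–(3) depth first answers them in polynomial space.

We call an instance an *independent line instance* if its $NK$ demands $\xi^j_i$ are mutually independent and $c_{ij}=|c_{i0}-c_{j0}|$. Thus the customers lie on a half-line that starts at the depot. Several of them may share a point.

Both lower bounds pass through an auxiliary *stopping problem*. Its data are:

- random vectors $X_1,\dots,X_n$, $n\ge1$, and finitely many further random vectors $Y_k$, all in $\mathbb Z^K$, whose coordinates $X_{t,i},Y_{k,i}$ are mutually independent and have explicitly listed finite distributions;
- rational prices $0\le p_0\le\dots\le p_n\le K$.

The vectors $X_t$ are observed one at a time. Stopping after $t$ observations costs $p_t$. Never stopping costs $\Psi=\Psi_1+\dots+\Psi_K$, where

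$$
\Psi_i=\Pr\Big(\sum_tX_{t,i}+\sum_kY_{k,i}>0\ \Big|\ X_1,\dots,X_n\Big).
$$

The continuation costs $C_t$ and the optimal costs $W_t$ are therefore

$$
C_n=\Psi,\qquad W_t=\min\{p_t,C_t\},\qquad C_{t-1}=E[W_t\mid X_1,\dots,X_{t-1}].\tag{4}
$$

Let $\|Z\|$ be the least positive integer that always bounds the absolute values of the coordinates of $Z$. The *range* of the stopping problem is $G=\sum_t\|X_t\|+\sum_k\|Y_k\|$.

**LEMMA 1:** *Given a stopping problem and a rational $\omega\in(0,1)$, one can construct in polynomial time a number $\ell$ and an independent line instance with $Q=3KG$ such that the following hold.*

*(i) $|f_0-\ell-2W_0|\le\omega$.*

*(ii) From any value $h$ of $(X_1,\dots,X_t)$, $0\le t\le n$, one can compute in polynomial time a state $z(h)\ge0$ with*

$$
\big|H_{t+2}(z(h))-A_{t+2}-2(C_t(h)-p_t)\big|\le\omega.
$$

*Moreover, $C_0$ can be found within $\omega$ in polynomial time, using $O(\log(2K/\omega))$ calls to either COST or ACTION on independent line instances with $Q=3KG$.*

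**PROOF:** Put $\eta=\omega/(4K^2)$. The customers are as follows, with all random choices independent.

| Customer | Distance from the depot | Demand for product $i$ |
|---|---|---|
| $1$ | $K/\eta$ | $3G$ with probability $\eta$, otherwise $G$ |
| $2$ | $p_0$ | $0$ |
| $t+2$, for $1\le t\le n$ | $p_t$ | $X_{t,i}+\lVert X_t\rVert$ |
| $n+3$ | $1/\eta$ | $G$ with probability $\eta$, otherwise $0$ |
| one more for each $Y_k$ | $1/\eta$ | $Y_{k,i}+\lVert Y_k\rVert$ |

Let $\ell$ be the length of the tour without intermediate returns. We count only costs in excess of $\ell$. A shortage at customer $j$ adds $2c_{j0}$. Restocking between $j$ and $j+1$ adds $2\min\{c_{j0},c_{j+1,0}\}$.

Customers $2,\dots,N$ together demand at most $3G$ of each product. So once customer 1 has been served, one visit to the depot suffices to load both the owed quantities and the largest possible future demands. No excess cost arises after that visit. In particular, restocking after customer $t+2$ has excess cost exactly $2p_t$.

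Define
$$z_i(h)=2G-\sum_{s\le t}(X_{s,i}+\|X_s\|)\ge0.$$
Suppose that the vehicle proceeds directly from customer $n+2$ in such a state. From then on restocking costs as much as a shortage, so it is optimal to wait for a shortage. Product $i$ runs short exactly when customer $n+3$ demands it and $\sum_tX_{t,i}+\sum_kY_{k,i}>0$. The expected excess cost is thus

$$
\frac2\eta\Big(1-\prod_i(1-\eta\Psi_i)\Big)\in[\,2\Psi-K^2\eta,\ 2\Psi\,].
$$

(Rare events are used for a similar linearization in [5].) Taking an expectation, or a minimum with a constant, does not increase a uniform error. Backward induction therefore shows that proceeding from customer $t+2$ in state $z(h)$ has excess cost within $K^2\eta$ of $2C_t(h)$. This proves (ii).

The initial load $(3G,\dots,3G)$ always serves customer 1, and allows an excess cost of at most $2p_0\le2K$. Every other load has a coordinate below $3G$, and so incurs an expected excess cost of at least $\eta\cdot2K/\eta=2K$ at customer 1. Hence the equal load is optimal.

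With probability at least $1-K\eta$, this load leaves the stock $(2G,\dots,2G)$ after customer 1. Restocking before customer 2 costs the same as restocking after him, so the optimal excess cost is then within $K^2\eta$ of $2W_0$. In the remaining case it lies in $[0,2K]$, as does $2W_0$. The total error is at most $3K^2\eta\le\omega$, which proves (i).

Finally, $C_0$ lies in $[0,p_1]$ and does not depend on $p_0$. To test a trial value $p\in[0,p_1]$, either set $p_0=p$ and ask ACTION at customer 2, or set $p_0=p_1$ and ask whether $f_0\le\ell+2p$. A positive answer implies $C_0\le p+\omega/2$, and a negative answer implies $C_0\ge p-\omega/2$. Bisection completes the proof. ■

SETH [7] asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. The Subset Sum problem asks whether some subset of $n$ given positive integers has sum $T$. Abboud et al. [1] proved that, under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\varepsilon}2^{\delta n})$. In particular, time $T^{1-\varepsilon}(n+\log T)^{O(1)}$ is impossible for every $\varepsilon>0$.

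**THEOREM 1:** *Assume SETH, and fix $K\ge1$, $\varepsilon\in(0,1)$ and $c>0$. Neither COST nor ACTION can be solved in time $O(Q^{K-\varepsilon}L^c)$, even for independent line instances with $K$ products.*

**PROOF:** *Step 1: reduction to counting.* Take a Subset Sum instance $a_1,\dots,a_n\le T$ with $n\ge2$. Put $B=\lceil(T+1)^{1/K}\rceil$ and write $a_t=\sum_{i=1}^Ka_{t,i}B^{i-1}$ with $0\le a_{t,i}<B$. A subset has sum $T$ if and only if its vector $\tau$ of digit sums satisfies

$$
\sum_i\tau_iB^{i-1}=T,\qquad 0\le\tau_i<nB.
$$

Each $\tau_i$ is determined modulo $B$ by the preceding coordinates. So there are at most $n^K$ such vectors, and they can be listed in polynomial time. Define

$$
M(\tau)=\#\Big\{J\subseteq\{1,\dots,n\}:\ \sum_{t\in J}a_{t,i}\le\tau_i\text{ for all }i\Big\}.
$$

The number of subsets with digit sums exactly $\tau$ is $\sum_{u\in\{0,1\}^K}(-1)^{|u|}M(\tau-u)$, and $M$ vanishes if a coordinate is negative. It therefore suffices to compute $M(\tau)$ when $0\le\tau_i<nB$.

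We shall recover $M(\tau)$ in polynomial time from the values $C_0$ of at most two stopping problems. They will have range $O(n^2B)$ and be constructible in time polynomial in $n+\log B$. Accuracy $2^{-O(n^3)}$ will suffice. Lemma 1 then uses instances with $Q=O(n^2T^{1/K})$ and $L=(n+\log T)^{O(1)}$. An algorithm as in the statement would thus solve Subset Sum in time $T^{1-\varepsilon/K}(n+\log T)^{O(1)}$, contrary to [1].

For $K=1$, take one observation $X_1=0$ and $p_0=p_1=1$. Let $Y_t$ be uniform on $\{0,a_t\}$ for $t\le n$, and let $Y_{n+1}=-\tau$. Then $C_0=1-2^{-n}M(\tau)$. From now on let $K\ge2$.

*Step 2: making the products select the same subset.* Put $e_i=1$ for $i<K$, $e_K=1-K$, and $\rho=2^{Kn+2}$. Take independent bits $\beta_{t,i}$, $1\le t\le n$, $1\le i\le K$, with

$$
\frac{\Pr(\beta_{t,i}=1)}{\Pr(\beta_{t,i}=0)}=\rho^{(n-t+1)e_i}.
$$

We say that product $i$ selects the subset $\{t:\beta_{t,i}=1\}$. Let $D_t=\sum_ie_i\beta_{t,i}$ and $S_t=D_1+\dots+D_t$. Then $|D_t|<K$, and $D_t=0$ exactly when $\beta_{t,1}=\dots=\beta_{t,K}$.

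Let $\pi\ge2^{-O(n^3)}$ be the probability that all bits are zero. Any array of bits has probability

$$
\pi\rho^{\sum_t(n-t+1)D_t}=\pi\rho^{S_1+\dots+S_n}.
$$

This has two consequences.

(a) The arrays with $S_1=\dots=S_n=0$ are those in which all products select the same subset. Each has probability $\pi$.

(b) All other arrays with $S_1,\dots,S_n\le0$ have total probability at most $2^{Kn}\pi/\rho=\pi/4$.

We next arrange that it is optimal to stop when $S_t$ becomes positive.

*Step 3: the terminal cost.* Put $U=2nB$, $R=Kn$ and $\lambda=1/(2R+1)$. A number $\delta\in(0,\lambda)$ will be fixed in Step 4. We use a single vector $Y$ and set

$$
X_{t,i}=\beta_{t,i}(e_iU+a_{t,i}),\qquad Y_i=-Uy_i-r_i.
$$

Here $y_i$ is uniform on $\{-R,\dots,R\}$, while $r_i=\tau_i$ with probability $\delta/\lambda$ and $r_i=-1$ otherwise. All these variables are independent. The range is $O(n^2B)$.

Write $u_i=e_i\sum_t\beta_{t,i}$ and $l_i=\sum_t\beta_{t,i}a_{t,i}$. Then

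$$
\sum_tX_{t,i}+Y_i=U(u_i-y_i)+(l_i-r_i),\qquad |u_i|\le R,\quad|l_i-r_i|<U.
$$

This is positive exactly when $y_i<u_i$, or when $y_i=u_i$ and $l_i>r_i$. Hence
$$\Psi_i=\lambda(u_i+R+1)-\delta\,\mathbf 1(l_i\le\tau_i).$$
With $\psi=K\lambda(R+1)\le K$ and $\nu=\#\{i:l_i\le\tau_i\}$, we obtain

$$
\Psi=\psi+\lambda S_n-\delta\nu.\tag{5}
$$

*Step 4: the prices.* We compute the prices from the one-dimensional problem obtained by dropping $\delta\nu$ from (5). For integer $s$ put $\widehat W_n(s)=\psi+\lambda\min\{s,0\}$. For $t=n-1,\dots,0$ put

$$
\widehat C_t(s)=E\widehat W_{t+1}(s+D_{t+1}),\qquad
p_t=\frac{\widehat C_t(0)+\widehat C_t(1)}2,\qquad
\widehat W_t=\min\{p_t,\widehat C_t\}.
$$

These functions are non-decreasing and $\lambda$-Lipschitz. Only arguments with $|s|\le Kt+1$ are needed at stage $t$, so the prices are computable exactly in polynomial time.

Let $\gamma_t=(\widehat C_t(1)-\widehat C_t(0))/2$. For $t<n$ we have $\widehat W_t(1)-\widehat W_t(0)=\gamma_t$. Monotonicity gives

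$$
\gamma_{n-1}\ge\tfrac12\lambda\Pr(D_n=-1),\qquad\gamma_{t-1}\ge\tfrac12\gamma_t\Pr(D_t=0).
$$

Both events are possible, and so have probability at least $2^{-O(n^2)}$. Thus $\gamma=\min_t\gamma_t$ satisfies $2^{-O(n^3)}\le\gamma\le\lambda/2$. Fix $\delta=\gamma/(2K)$.

Our two stopping problems differ only in the last price, which is

$$
p_n=\psi-(K-1)\delta\qquad\text{or}\qquad p_n'=\psi-K\delta.
$$

Primes will refer to the second problem. The prices are non-decreasing, because $p_t\le\widehat C_t(1)\le p_{t+1}$ for $t\le n-2$, and $p_{n-1}\le\psi-\gamma<p_n'$. They are non-negative, because $\widehat W_t(0)=\widehat C_t(0)\ge\widehat W_{t+1}(0)-K\lambda$ gives $p_0\ge\psi-Kn\lambda>0$.

By (5), in both problems $W_n$ is within $K\delta$ of $\widehat W_n(S_n)$. Backward induction gives $|C_t-\widehat C_t(S_t)|\le K\delta<\gamma$ for $t<n$. So, in both problems and for every $t<n$,

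$$
W_t=C_t\ \text{ if }S_t\le0,\qquad W_t=p_t\ \text{ if }S_t\ge1.\tag{6}
$$

*Step 5: reading off the count.* Let $F$ be the event that $S_1,\dots,S_{n-1}\le0$. By (6), outside $F$ the two problems stop at the same time and pay the same price. Hence $C_0-C_0'=E[(W_n-W_n')\mathbf 1_F]$.

By (5) and $K\delta<\lambda$, the difference $W_n-W_n'$ equals $0$ if $S_n<0$, equals $\delta\,\mathbf 1(\nu<K)$ if $S_n=0$, and equals $\delta$ if $S_n>0$. Therefore

$$
\Pr(F,\ S_n\ge0)-\frac{C_0-C_0'}{\delta}=\Pr(F,\ S_n=0,\ \nu=K).\tag{7}
$$

The probability on the left concerns a walk with $O(n)$ possible positions, and is computable in polynomial time. By (a) and (b), the right side lies between $\pi M(\tau)$ and $\pi(M(\tau)+\frac14)$. If $C_0$ and $C_0'$ are known within $\delta\pi/16$, then dividing the left side of (7) by $\pi$ and rounding to the nearest integer gives $M(\tau)$. ■

*Remark 1:* The lower bound for ACTION has exponent $K$, although the whole table of critical numbers has only $O(NQ^{K-1})$ entries. Under SETH, computing one entry has the same worst-case exponent as computing the entire value function.

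*Remark 2:* Lemma 1 remains valid if the vehicle has $K$ compartments of size $3G$. Thus Theorem 1, and the hardness assertions of Theorem 2 below, also hold for the compartmentalized model of [10] with discrete demands.

*Example 1:* To illustrate Step 2, let $K=n=2$, so that $\rho=64$. Ten of the sixteen arrays satisfy $S_1,S_2\le0$. The four in which both products select the same subset have total probability $4\pi$. The other six have total probability $\pi(3\rho^{-1}+2\rho^{-2}+\rho^{-3})<0.048\pi$. Given that the walk never becomes positive, the two independent products select the same subset with probability above $0.988$.

## 3. THE TWO-PRODUCT PROBLEM

Theorem 1 leaves open whether the critical numbers, once computed, can be stored compactly. We now show that with two products they can encode any polynomial-space computation. The first step is to hide a Boolean function in the shortage probability of one product.

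**LEMMA 2:** *Let $\Phi:\{0,1\}^n\to\{0,1\}$ be given by a Boolean circuit, and let $x_1,x_1',\dots,x_n,x_n'$ be independent bits with given rational distributions. One can construct in polynomial time a rational $\delta\in(0,3^{-n})$ and the vectors of a stopping problem with $K=2$, such that observing $X_t$ amounts to observing $(x_t,x_t')$ and*

$$
\Psi=1+\sum_{t=1}^n3^{-t}(x_t-x_t')-\delta\,\Phi(x_1,\dots,x_n).\tag{8}
$$

*Each coordinate of each vector takes at most six values.*

**PROOF:** We begin with the standard encoding of a circuit by one linear equation. Assume that all gates are NAND gates. For a gate with input bits $a,b$ and output bit $g$, introduce a new bit $s$ and the equation $a+b+2g-s-2=0$. Given $a$ and $b$, this has exactly one solution, and in it $g$ is the correct output. Add an equation requiring the output of the circuit to be 1.

The left sides have absolute value at most 3. Multiplying them by distinct powers of 4 and adding therefore gives an equivalent equation

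$$
\sum_{k=1}^ma_ky_k=a_0\tag{9}
$$

in bits $y_1,\dots,y_m$, the first $n$ of which are the inputs. An input $x$ extends to exactly $\Phi(x)$ solutions of (9).

Put $\Lambda=1+\sum_{k=0}^m|a_k|$ and $U=(2m+1)\Lambda$. Now let $y_k$ be uniform on $\{-1,0,1\}$ for $k\le n$ and uniform on $\{0,1\}$ for $k>n$. Let $\sigma_0,\dots,\sigma_m$ be uniform signs. All these variables are independent. For product 1 set

$$
\begin{aligned}
X_{t,1}&=U3^{n-t}x_t,\qquad Y_{0,1}=-\sigma_0(a_0+m\Lambda),\\
Y_{k,1}&=\sigma_k(a_ky_k+\Lambda)-\mathbf 1(k\le n)\,U3^{n-k}y_k\qquad(1\le k\le m).
\end{aligned}
$$

The sum of these variables is $U(\bar x-\bar y)+Z$, where $\bar x=\sum_{t\le n}3^{n-t}x_t$, $\bar y=\sum_{t\le n}3^{n-t}y_t$, and

$$
Z=\Lambda\Big(\sum_{k=1}^m\sigma_k-m\sigma_0\Big)+\Big(\sum_{k=1}^m\sigma_ka_ky_k-\sigma_0a_0\Big).
$$

The second bracket has absolute value less than $\Lambda$. Thus $|Z|<U$, and $Z=0$ exactly when all signs agree and (9) holds.

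The variable $\bar y$ is uniform on the $3^n$ consecutive integers centered at zero. It equals $\bar x$ exactly when $(y_1,\dots,y_n)=x$. Given that event, $Z$ is symmetric about zero and vanishes with probability $2^{-m}2^{n-m}\Phi(x)$. Consequently

$$
\Psi_1=\frac{\bar x+(3^n-1)/2}{3^n}+\frac{1-2^{n-2m}\Phi(x)}{2\cdot3^n}
=\frac12+\sum_t3^{-t}x_t-\delta\,\Phi(x),
$$

with $\delta=3^{-n}2^{n-2m-1}$.

For product 2, put $X_{t,2}=-2\cdot3^{n-t}x_t'$. Let $Y_{0,2}$ be a uniform sign, let $Y_{k,2}$ be uniform on $\{0,\pm2\cdot3^{n-k}\}$ for $1\le k\le n$, and let $Y_{k,2}=0$ for $k>n$. The same calculation, with $Y_{0,2}$ in place of $Z$, gives $\Psi_2=\frac12-\sum_t3^{-t}x_t'$. ■

The second step is to choose prices that make stopping nearly a tie for as long as the two bit sequences agree. Let $\varphi:\{0,1\}^{n-1}\to\{0,1\}$ be given by a circuit, and let $b_0,\dots,b_{n-2}\in[0,1]$ be rational. For binary strings $x$ of length $t$, define

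$$
v_{n-1}=\varphi,\qquad v_t(x)=\max\{0,\ v_{t+1}(x0)+v_{t+1}(x1)-b_t\}.\tag{10}
$$

**LEMMA 3:** *One can construct in polynomial time a stopping problem of the form in Lemma 2, and rationals $\delta_t\in(0,1)$, with the following property. If $t\le n-2$ and both $(x_1,\dots,x_t)$ and $(x_1',\dots,x_t')$ equal $x$, then*

$$
C_t=p_t-\delta_t\big(v_{t+1}(x0)+v_{t+1}(x1)-b_t\big).\tag{11}
$$

**PROOF:** Let $x_n'=0$, and let all other bits be uniform. Apply Lemma 2 to

$$
\Phi(x_1,\dots,x_n)=\mathbf 1\big(x_n\ne\varphi(x_1,\dots,x_{n-1})\big).
$$

Before the last observation, $\Phi$ has conditional mean $\frac12$, whatever $\varphi$ is. This will remove $\varphi$ from all histories on which the two sequences disagree.

Put $\mu=1+(3^{-n}-\delta)/2$ and $\delta_t=4^{t+1-n}\delta/2$ for $t\le n-1$. Define $p_n=p_{n-1}=1$ and

$$
p_t=\tfrac34p_{t+1}+\tfrac14(\mu-3^{-t-1})-\delta_tb_t\qquad(t\le n-2).
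$$

Since $\delta_tb_t<3^{-t-1}$, backward induction gives

$$
\mu-3^{-t}\le p_t\le p_{t+1}\qquad(0\le t\le n-1).\tag{12}
$$

In particular $p_0\ge\mu-1>0$, so the prices are admissible.

Let $d_t=\sum_{s\le t}3^{-s}(x_s-x_s')$. This is a multiple of $3^{-t}$, and once it is non-zero its sign never changes. It is zero exactly when the first $t$ bits of the two sequences agree. We claim that, for $t\le n-1$,

$$
W_t=\begin{cases}p_t, & d_t>0,\\ \mu+d_t, & d_t<0,\\ p_t-\delta_tv_t(x_1,\dots,x_t), & d_t=0.\end{cases}\tag{13}
$$

First let $t=n-1$, and use (8).

- If $d_t>0$, then $\Psi\ge1$ for both values of $x_n$, so $W_t=1$.
- If $d_t<0$, then $\Psi\le1$ for both values, so $W_t$ is the conditional mean of $\Psi$, which is $\mu+d_t$.
- If $d_t=0$, then $W_n=1$ when $x_n=1$, and $W_n=1-\delta\varphi$ when $x_n=0$. So $W_t=1-\delta\varphi/2$.

Now let $t\le n-2$ and assume (13) for $t+1$. If $d_t>0$, then $C_t=p_{t+1}\ge p_t$. If $d_t<0$, then $C_t=\mu+d_t\le\mu-3^{-t}\le p_t$ by (12). If $d_t=0$, averaging over the four values of $(x_{t+1},x_{t+1}')$ gives

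$$
C_t=\tfrac34p_{t+1}+\tfrac14(\mu-3^{-t-1})-\tfrac14\delta_{t+1}\big(v_{t+1}(x0)+v_{t+1}(x1)\big).
$$

This is (11). Taking the minimum with $p_t$ gives (13) in all three cases. ■

We describe a 3-CNF formula $F_w$ in variables $u_1,\dots,u_k$ by a string $w$ of $r=(2k)^3$ bits, which records the triples of literals that occur as clauses. We call $w$ *true* if $\exists u_1\forall u_2\exists u_3\cdots F_w(u_1,\dots,u_k)$ holds. Deciding whether $w$ is true is PSPACE-complete [12].

**THEOREM 2:** *Let $K=2$.*

*(i) COST and ACTION are PSPACE-complete, even for independent line instances in which every demand $\xi_i^j$ takes at most six values.*

*(ii) In time polynomial in $k$ one can construct one such instance $I_k$ and one customer $j$ with the following property. From every $w\in\{0,1\}^r$ one can compute in polynomial time a state $(z_1,z_2)$ such that $w$ is true if and only if $z_2\ge s_j(z_1)$.*

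*(iii) Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the functions $z_1\mapsto s_j(z_1)$ in (ii) are not computable by Boolean circuits of size polynomial in $k$.*

**PROOF:** Membership in PSPACE was noted in Section 2. For hardness we evaluate formulas by the recursion (10). As in the usual simulation of circuits by monotone circuits [4], we keep separate indicators for the two truth values.

Let $n-1=r+3k$. An input to $\varphi$ consists of $w$, followed by triples of bits $(q_i^0,q_i^1,u_i)$ for $i=1,\dots,k$. The bit $q_i^a$ is a claimed truth value for the quantified formula that remains after $u_1,\dots,u_{i-1}$ are fixed and $u_i$ is set to $a$. Put $q_0=1$ and $q_i=q_i^{u_i}$. Call step $i$ *consistent* if

$$
q_{i-1}=q_i^0\vee q_i^1\quad(i\text{ odd}),\qquad q_{i-1}=q_i^0\wedge q_i^1\quad(i\text{ even}).
$$

Let $\varphi=1$ exactly when all steps are consistent and $q_k=F_w(u_1,\dots,u_k)$. A circuit for $\varphi$ can be built in time polynomial in $k$. Set $b_{r+3i-1}=1$ for $1\le i\le k$, set $b_r=\frac12$, and set all other $b_t$ to zero.

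We claim that, for $1\le i\le k$, the function $v_{r+3i}$ is the indicator that the first $i$ steps are consistent and the claim $q_i$ is correct. This holds for $i=k$ by definition. Suppose that it holds for $i$. Summing over $u_i$, subtracting 1 and taking the positive part shows that $v_{r+3i-1}$ is the indicator that the first $i$ steps are consistent and both $q_i^0$ and $q_i^1$ are correct.

Exactly one pair $(q_i^0,q_i^1)$ is correct. For that pair, step $i$ is consistent if and only if $q_{i-1}$ is correct. Summing over the four pairs proves the claim for $i-1$ when $i\ge2$. When $i=1$, it gives

$$
v_{r+1}(w0)+v_{r+1}(w1)=\mathbf 1(w\text{ is true}).
$$

Apply Lemma 3. On the history $h$ in which both bit sequences equal $w$, equation (11) shows that $2(C_r-p_r)$ is $-\delta_r$ if $w$ is true and $\delta_r$ otherwise. Let $I_k$ be the instance given by Lemma 1 with $\omega=\delta_r/4$, and let $j=r+2$. This instance depends only on $k$, and $H_j(z(h))\le A_j$ if and only if $w$ is true. This proves (ii) and the hardness of ACTION.

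Polynomial-size circuits for $s_j$ would, by (ii), give polynomial-size circuits for a PSPACE-complete language. This proves (iii).

For COST, build the given string $w$ into the circuit $\varphi$, and repeat the construction with $r=0$. Then $2W_0=2p_0-\delta_0\mathbf 1(w\text{ is true})$. Lemma 1 with $\omega=\delta_0/4$ shows that $w$ is true if and only if $f_0\le\ell+2p_0-\delta_0/2$. ■

*Remark 3:* Part (i) extends to every fixed $K\ge2$, by adding zero coordinates to the stopping problem. It does not extend to $K=1$ unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. Indeed, for one product the loads are forced, and by Theorem 1 of [9] two critical numbers per customer describe an optimal policy. Given these numbers for the customers after $j$, the cost of any demand sequence is computable in polynomial time. A #P oracle therefore gives $H_j(z)$ and $A_j$, and bisection gives the two numbers for customer $j$.

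## 4. THE INFINITE-HORIZON PROBLEM

In the periodic model of [9], customer 1 follows the last customer, and demands are drawn afresh in each cycle. There is one decision epoch per customer. The objective is either the long-run average cost per epoch or the total cost discounted by a factor $\alpha\in(0,1)$ per epoch.

**THEOREM 3:** *Consider the problems of deciding whether a given number is at least (a) the minimum average cost, or (b) the minimum discounted cost from a given state, where $\alpha$ is part of the input. For independent line instances, both problems are PSPACE-hard when $K=2$. Under SETH, neither can be solved in time $O(Q^{K-\varepsilon}L^c)$ for any fixed $K\ge1$, $\varepsilon\in(0,1)$ and $c>0$.*

**PROOF:** We reduce COST to both problems in polynomial time, without changing $K$ or $Q$. Since $f_0$ is a non-negative multiple of $1/\Delta$, we may assume the same of the bound $v$.

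Append a customer $N+1$ who is located at the depot and has zero demand. Restocking there is free. Consider the $N+1$ epochs starting from a visit to this customer. Under any policy, their conditional expected undiscounted cost is at least $f_0$. Here we use that $f_1$ is non-increasing in the stock (see the proof of Theorem 1 in [9]), so that starting with a partial load cannot help. Repeating an optimal finite-horizon policy gives equality in every cycle. Hence the minimum average cost is $f_0/(N+1)$, which settles (a).

Let $V^\alpha$ be the minimum discounted cost starting at customer $N+1$ with an empty vehicle. Relative to the start of a cycle, the discount factors in that cycle lie in $[\alpha^N,1]$. Thus

$$
\alpha^Nf_0\le(1-\alpha^{N+1})V^\alpha\le f_0.
$$

Choose $\alpha=1-1/(N(v\Delta+2))$. Bernoulli's inequality gives $\alpha^N(v+1/\Delta)>v$. Since either $f_0\le v$ or $f_0\ge v+1/\Delta$, we have $f_0\le v$ if and only if $V^\alpha\le v/(1-\alpha^{N+1})$. Theorems 1 and 2 complete the proof. ■

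## 5. CONCLUSIONS

We examined how much the threshold structure can save in the exact solution of the unified-load routing problem. Under SETH, the dynamic program of [9] has the best possible exponent of $Q$ for every fixed number of products, and independence of the products does not lower it. With one product, an optimal policy is described by two integers per customer. With two independent products, finding one optimal decision is PSPACE-complete, and the critical numbers have no polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

Our instances use exponentially small probabilities and cost differences, and their customers have different demand distributions. The results therefore do not exclude fast approximation algorithms. It remains open whether the exponent $K$ is also necessary when all customers have the same demand distribution, as in the numerical examples of [9].
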